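# Oblique Projections versus Loss Minimization: The Single-Path Bellman Residual Is a Minimax Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a single sample path, the fixed point (FP), hybrid and Bellman residual (BR) methods are oblique projections of the observed return. The BR method minimizes an ordinary per-sample loss, but it is biased when transitions are random. We ask whether a better loss could match the other projections. We first determine the exact worst-case error of every hybrid method, in terms of the approximation error and the standard deviation σ of the return. We then show that the biased k-step residual is exactly minimax among all methods that examine candidate functions one at a time, through their predictions and the rewards on k-step windows. When the value function is representable, this minimax error is $\gamma^k\sigma/\sqrt{1-\gamma^{2k}}$. Every other hybrid method has a strictly smaller worst-case error. A matching result on ranking two candidates holds on finite chains, for losses that may depend arbitrarily on the states and on the whole candidate function.

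## 1 Introduction

This paper studies what is lost when policy evaluation is treated as loss minimization. Liu and Mahadevan [10] combine random projections [7] with the hybrid least-squares methods of [8], in which a coefficient β moves the solution from FP (β = 0) to BR (β = 1). Building on [15], they observe that each pathwise solution is an oblique projection of the sampled return. Their algorithm sees one successor per state, so for β > 0 it suffers from the double-sampling bias [3]. Their error bound absorbs this bias into a term whose coefficient is not evaluated. Two questions follow. How large can the error really be? And is the poor behavior at β = 1 a defect of the squared residual, or of loss functions in general?

Sharp answers are known for FP. Its approximation factor is $1/\sqrt{1-\gamma^2}$ [18], related lower bounds appear in [1, 12], and single-path analyses appear in [5, 9]. Work on BR avoids the bias by using two successors [11], nearly deterministic dynamics [14], an auxiliary function [2], or pairs of independent transitions [6]. The tournament of [19] compares candidates in pairs.

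The closest negative results concern particular objectives. The temporal-difference update is not in general a gradient [4], although its mean is one for reversible chains [13]. The mean squared Bellman error cannot be identified from features and rewards [17, §11.6]. These results leave open whether some other loss has the right minimizer, or nearly so. We know of no earlier quantitative lower bound that covers all losses.

We answer both questions, with exact constants in Theorems 1, 2 and 4.

- Theorem 1 gives the worst-case error of each hybrid method.
- Theorem 2 shows that no way of scoring candidates separately improves on the biased residual.
- Theorem 3 shows that, for rewards of a given size, such scoring gains at most a constant factor over discarding the tail of the return.
- Theorem 4 treats completely arbitrary per-sample losses on finite chains.

The lower bounds rest on a false value function whose predictions, together with the rewards, have exactly the same law as those of the true one on every short window.

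The paper is organized as follows. Section 2 fixes the setting and Section 3 defines the two families of methods. Section 4 proves an inequality that holds on every finite path. Sections 5 and 6 contain the main results, Section 7 evaluates the formulas, and Section 8 lists open problems.

## 2 Approximate Solutions from a Single Path

A *problem* consists of a stationary ergodic Markov chain $(x_t)_{t\in\mathbb Z}$, obtained by fixing a policy in an MDP, a reward $r(x)$, and a feature vector $\psi(x)\in\mathbb R^d$. Rewards and features are square integrable, and $0<\gamma<1$. For a function $f$ of the state we write $f_t=f(x_t)$ and identify $f$ with $f_0$. The inner product is $\langle A,B\rangle=\mathbb E[AB]$.

Let $\mathcal G=\{\psi'w:w\in\mathbb R^d\}$, and let Π be the orthogonal projection onto $\mathcal G$. The return, the value function and the return noise are

$$Y_t=\sum_{i\ge0}\gamma^ir_{t+i},\qquad v_t=\mathbb E[Y_t\mid x_t],\qquad N_t=Y_t-v_t .$$

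Errors will be measured against the *approximation error* $\|v-\Pi v\|$ and the *return deviation* $\|N_0\|$.

Fix $k\ge1$, put $\Gamma=\gamma^k$, and let $S$ shift time forward by $k$ steps. The k-step pathwise Bellman operator is

$$\hat T^kf=\sum_{i<k}\gamma^ir_i+\Gamma Sf .$$

The residual of the true value function is $\nu=\hat T^kv-v=N_0-\Gamma N_k$. By the Markov property, ν is orthogonal to $N_k$ and to every function of $x_0$. Hence

$$\Pi\nu=0,\qquad \|\nu\|^2=(1-\Gamma^2)\|N_0\|^2. \tag{1}$$

On a finite path we use the same notation in $\mathbb R^n$, with the empirical inner product. There $\hat Ty=r+\gamma\hat Py$ and $S=\hat P^k$, where $\hat P$ is the nilpotent upper shift [9, 10]. In both settings $\|S\|\le1$.

## 3 Oblique Projections and Scoring Methods

**Definition 1:** For $\beta\in[0,1]$, the *hybrid solution* is the element $\hat v_\beta\in\mathcal G$ satisfying

$$\langle f-\beta\Gamma Sf,\ \hat T^k\hat v_\beta-\hat v_\beta\rangle=0\quad\text{for all }f\in\mathcal G. \tag{2}$$

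On a finite path with $k=1$ and randomly projected features, this is Algorithm 1 of [10]. By the ergodic theorem, the finite-path solution converges to the stationary one as $n\to\infty$. For β = 1, equation (2) says that $\hat v_1$ minimizes $\|\hat T^kf-f\|^2$ over $\mathcal G$.

**Definition 2:** The *window law* $\mathcal L_k(f)$ is the joint law of $(f_0,r_0,\dots,f_k,r_k)$. A *k-step scoring method* is any rule, possibly randomized, that receives the entire map $w\mapsto\mathcal L_k(\psi'w)$ and returns a weight vector.

**Remark:** Scoring methods include the minimization of any expected loss of predictions and rewards on the window, with any penalty on $w$ and any optimizer. They also include criteria that are nonlinear in the law, such as calibration error. BR is a scoring method. For β < 1, equation (2) also uses the antisymmetric part of $\mathbb E[\psi_0\psi_k']$, which involves two functions at once.

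Restricting access to states in order to prove lower bounds is an idea found in [16]. There the learner sees all candidates evaluated jointly, so FP is allowed.

## 4 Finite-sample Analysis

The following inequality is deterministic. It holds both on a finite path and in the stationary setting.

**Proposition 1:** Equation (2) has a unique solution, and

$$\|\hat v_\beta-\Pi v\|\le\frac{\Gamma\|v-\Pi v\|+\beta\Gamma\|\hat T^kv-\Pi\hat T^kv\|}{\sqrt{(1-\Gamma^2)(1-\beta^2\Gamma^2)}}+\frac{\|\Pi(\hat T^kv-v)\|}{1-\Gamma}. \tag{3}$$

**Proof:** Put $g=\beta\Gamma$. For a unit vector $u\in\mathcal G$, define

$$z=u-gSu,\qquad z_1=u-\Gamma Su,\qquad A=\langle z,u\rangle,\qquad B=\langle z,Su\rangle,$$

and let $D=\langle z,z_1\rangle=A-\Gamma B$. Since $z=(1-\beta)u+\beta z_1$,

$$D=(1-\beta)\langle u,z_1\rangle+\beta\|z_1\|^2\ge(1-\Gamma)\big(1-\beta+\beta\|z_1\|\big)\ge(1-\Gamma)\|z\|>0. \tag{4}$$

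Thus the linear system (2) is nonsingular.

Let $Z=\sqrt{\|z\|^2-B^2}$. We have $A-gB=\|z\|^2$ and $A+gB=1-g^2\|Su\|^2\ge1-g^2$. Multiplying these and subtracting $(1-g^2)B^2$ gives $A^2-B^2\ge(1-g^2)Z^2$. Also $D^2=(1-\Gamma^2)(A^2-B^2)+(\Gamma A-B)^2$. Therefore

$$D\ge\sqrt{(1-\Gamma^2)(1-g^2)}\;Z. \tag{5}$$

The components of $S'z$ and $Su$ orthogonal to $u$ both have norm at most $Z$. For $S'z$, this follows from $\|S'z\|\le\|z\|$ and $\langle S'z,u\rangle=B$. For $Su$, the pairs $(u,Su)$ and $(z,Su)$ have the same Gram determinant, so

$$\|Su\|^2-\langle u,Su\rangle^2=\|z\|^2\|Su\|^2-B^2\le Z^2 .$$

We may assume $\hat v_\beta\ne\Pi v$ and write $\hat v_\beta-\Pi v=\lambda u$ with $\lambda>0$. Put $b=v-\Pi v$, $\nu=\hat T^kv-v$ and $c=(I-\Pi)\hat T^kv$. Testing (2) with $u$ gives

$$\lambda D=\langle z,\ \nu+b-\Gamma Sb\rangle=\langle z,\Pi\nu\rangle-g\langle Su,c\rangle-\Gamma\langle S'z,b\rangle .$$

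Both $b$ and $c$ are orthogonal to $u$. Hence $\lambda D\le\|z\|\|\Pi\nu\|+Z(g\|c\|+\Gamma\|b\|)$, and (4) and (5) give (3). ∎

**Remark:** For $k=1$, the last term of (3) is the estimation error controlled in [7, 9], and the case β = 0 is their inequality. Their estimates for this term, and for the error caused by compression, therefore apply to every β.

The proof uses no property of $v$. Taking $k=1$ and replacing $v$ by the fixed point of $\hat T$ shows that the amplification factor left unevaluated in [10] is at most

$$\frac{1+\beta\gamma^2}{\sqrt{(1-\gamma^2)(1-\beta^2\gamma^2)}} .$$

## 5 Error Bound Analysis

From now on we work in the stationary setting, so the lower bounds hold even with unlimited data. For $a\ge0$ and $\sigma>0$, let $\mathcal P(a,\sigma)$ be the class of problems with approximation error at most $a$ and return deviation at most σ. Define

$$\mathcal E_\beta=\frac{\Gamma a+\beta\Gamma\sqrt{a^2+(1-\Gamma^2)\sigma^2}}{\sqrt{(1-\Gamma^2)(1-\beta^2\Gamma^2)}}. \tag{6}$$

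**Theorem 1:** For every $\beta\in[0,1]$,

$$\max_{\mathcal P(a,\sigma)}\|\hat v_\beta-v\|^2=a^2+\mathcal E_\beta^2 .$$

The maximum is attained by a stable linear Gaussian system with one feature.

**Proof:** The upper bound follows from (1), (3) and the Pythagorean theorem.

For the example, let $\xi_t$ be independent centered Gaussians of variance $\sigma^2(1-\gamma^2)/\gamma^2$. Put

$$N_t=\sum_{j\ge1}\gamma^j\xi_{t+j},\qquad \nu_t=N_t-\Gamma N_{t+k}=\sum_{j=1}^k\gamma^j\xi_{t+j},$$

so that $\langle N_j,N_0\rangle=\sigma^2\gamma^{|j|}$. Set

$$g=\beta\Gamma,\qquad c=\sqrt{a^2+(1-\Gamma^2)\sigma^2},\qquad \rho=\frac{g+\Gamma}{1+g\Gamma},\qquad \bar\rho=\sqrt{1-\rho^2}.$$

Consider the recursion

$$p_{t+k}=\rho p_t-\bar\rho\,\frac{aq_t+\nu_t}{c},\qquad q_{t+k}=-\bar\rho p_t-\rho\,\frac{aq_t+\nu_t}{c}. \tag{7}$$

Its matrix has determinant $-a/c$ and trace $\rho(1-a/c)$. It is stable because $|\det|<1$ and $|\mathrm{tr}|<1+\det$. The stationary solution is thus an absolutely summable combination of $\nu_{t-k},\nu_{t-2k},\dots$, and is independent of $\nu_t$.

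The recursion applies an orthogonal matrix to $(p_t,(aq_t+\nu_t)/c)$, so it preserves identity covariance. Hence $p_t$ and $q_t$ are orthonormal. The state $x_t=(p_s,q_s,\xi_s)_{t-k<s\le t}$ is a stable linear system driven by ξ.

The coefficient of $\xi_t$ in $p_t$ is $-\bar\rho\Gamma/c\ne0$. Choose θ so that $\xi_t$ has coefficient 1 in $v^0_t=\theta p_t+aq_t$. Then

$$r^0_t=v^0_t-\gamma(v^0_{t+1}-\xi_{t+1})$$

is a function of $x_t$, and its return telescopes to $v_t^0+N_t$. So $v^0$ is the value function. With the single feature $p$, the approximation error is $a$ and the return deviation is σ.

Write $\hat v_\beta=(\theta+\lambda)p$. Equation (2) becomes

$$\langle(I-gS)p,\ (I-\Gamma S)(aq+N_0-\lambda p)\rangle=0. \tag{8}$$

By (7), this reads $\lambda\,[1+g\Gamma-(g+\Gamma)\rho]=\bar\rho\,(\Gamma a+gc)$. The bracket equals $(1+g\Gamma)\bar\rho^2$, and $(1+g\Gamma)\bar\rho=\sqrt{(1-g^2)(1-\Gamma^2)}$. Hence $\lambda=\mathcal E_\beta$. ∎

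We next make this example hard for every scoring method. Take β = 1, write $\mathcal E=\mathcal E_1$, and let tildes denote an independent copy of the whole construction. For $0<\kappa<1$, put

$$u=\mathcal E\big(\kappa p+\sqrt{\kappa(1-\kappa)}\,\tilde p\big),\qquad\text{so that}\quad\|u\|^2=\kappa\mathcal E^2 .$$

**Lemma 1:** Consider a stationary ergodic chain on which $u$ and $q$ are functions of the state. Suppose that its reward $r$ and value function $v$ are time-invariant linear filters of $(\xi,\tilde\xi)$, that its return is $Y=v+N$, and that

$$\langle u_j,Y_0\rangle=-\gamma^j\|u\|^2\qquad(-k-1\le j\le k). \tag{9}$$

Let $m=v+u-aq$, and suppose $\langle aq,m\rangle=0$. Then

$$\mathcal L_k(w_1m+w_2u)=\mathcal L_k(w_1m-w_2u)\quad\text{for all }w\in\mathbb R^2. \tag{10}$$

The two problems with features $(m,u)$ and $(m,-u)$ belong to $\mathcal P(a,\sigma)$. On at least one of them, any given k-step scoring method has mean squared error at least $a^2+\kappa\mathcal E^2$.

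**Proof:** Let $y_j=\langle u_j,Y_0-m_0\rangle$. Since $Y-m=aq+N-u$, the definition of $u$ gives

$$y_j=\kappa\mathcal E\,\langle p_j,\ aq_0+N_0-\mathcal Ep_0\rangle,\qquad y_0=-\|u\|^2 .$$

We claim that

$$y_j+y_{-j}=(\gamma^j+\gamma^{-j})y_0\qquad(0\le j\le k). \tag{11}$$

This is trivial at $j=0$. At $j=k$ it is equation (8) with $g=\Gamma$ and $\lambda=\mathcal E$.

For the remaining lags, note that $p_t$ and $q_t$ are absolutely summable combinations of the variables $N_{t+lk}$, $l\in\mathbb Z$. Thus $y_j=\sum_l\alpha_l\gamma^{|j-lk|}$ with summable coefficients. On $0\le j\le k$, no expression $\pm j-lk$ changes sign. Both sides of (11) are therefore linear combinations of $\gamma^j$ and $\gamma^{-j}$ on this range. They agree at its two endpoints, so they agree throughout.

Now (9) and (11) give, for $|j|\le k$,

$$\langle u_j,m_0\rangle+\langle m_j,u_0\rangle=(\gamma^j+\gamma^{-j})y_0-y_j-y_{-j}=0,$$

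$$\langle u_j,r_0\rangle=\langle u_j,Y_0\rangle-\gamma\langle u_{j-1},Y_0\rangle=0 .$$

These are all the terms of the window covariance that are odd in $w_2$. The window is centered Gaussian, so (10) follows. Taking $j=0$ also shows that $m\perp u$.

We have $v=m-u+aq$, with $aq$ orthogonal to both $m$ and $u$. The approximation error is therefore $a$. By (10), a scoring method receives the same input on the two problems. For any output $w$,

$$\|w_1m\pm w_2u-v\|^2\ge a^2+(1\pm w_2)^2\|u\|^2 .$$

The average over the two signs is at least $a^2+\|u\|^2$. ∎

**Theorem 2:** For all $k\ge1$, $a\ge0$ and $\sigma>0$,

$$\inf_{\text{k-step scoring methods}}\ \ \sup_{\mathcal P(a,\sigma)}\ \mathbb E\|\hat v-v\|^2=a^2+\mathcal E_1^2,$$

where the expectation is over the randomness of the method. The infimum is attained by minimizing $\|\hat T^kf-f\|^2$. The lower bound already holds for stable linear Gaussian systems with two features.

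**Proof:** Theorem 1 gives the upper bound.

For the lower bound, we add to $v^0$ a term whose next value is known in advance. Each $\tilde p_j$ contains a fresh innovation, so $\tilde p_{-k-1},\dots,\tilde p_k$ are linearly independent. We can therefore choose coefficients in $\mu_t=\sum_{j=-k-1}^kc_j\tilde p_{t+j}$ such that

$$\langle u_j,\mu_0\rangle=-\gamma^j\|u\|^2-\langle u_j,v_0^0+N_0\rangle\qquad(-k-1\le j\le k).$$

Enlarge the state to $(x_t,\tilde x_{t-k-1},\dots,\tilde x_{t+k+1})$, which is again a stable linear system. Set

$$r_t=r_t^0+\mu_t-\gamma\mu_{t+1}.$$

This is a function of the enlarged state, and its return is $v^0_t+\mu_t+N_t$. Since $N_t$ is independent of the state at time $t$, the value function is $v=v^0+\mu$, and (9) holds. Finally, $m=\theta p+\mu+u$ is orthogonal to $q$. Apply Lemma 1 and let $\kappa\to1$. ∎

**Remark:** The quantity $\mathcal E_\beta$ is strictly increasing in β. So every hybrid method with β < 1 has a smaller worst-case error than every scoring method with the same window.

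The lower bound also applies to compressive methods. If the two features are padded with zeros and multiplied by a Gaussian matrix with $d\ge2$ rows, their span is almost surely unchanged. The two inputs remain identical.

The added term μ can become large as $\kappa\to1$. The next result shows that the difficulty persists when the size of the rewards is fixed.

**Theorem 3:** Consider the problems with $v\in\mathcal G$ and $\mathbb E\,r_0^2\le1$. The minimax root mean squared error of k-step scoring methods on this class lies between

$$\frac1{51}\cdot\frac{\gamma^{k+1}}{1-\gamma}\qquad\text{and}\qquad\frac{\gamma^{k+1}}{1-\gamma}.$$

**Proof:** Regressing $\sum_{i\le k}\gamma^ir_i$ on the features is a scoring method. Its error is at most $\gamma^{k+1}\|v\|\le\gamma^{k+1}/(1-\gamma)$.

For the lower bound, let $K\ge k$ be the least integer with $\gamma^K\le1/2$. A k-step scoring method is also a K-step one, so we use the construction with window $K$. In this proof $\Gamma=\gamma^K\ge\gamma^k/2$. Take $a=0$, $\sigma=\gamma$ and $\kappa=1/2$, so that

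$$\mathcal E=\frac{\gamma\Gamma}{\sqrt{1-\Gamma^2}},\qquad u=\frac{\mathcal E}2(p+\tilde p).$$

Let the state at time $t$ record the past of ξ and the entire sequence $\tilde\xi$, both indexed relative to $t$. The process $X_t=\sum_{j\ge0}\gamma^j\xi_{t-j}$ has unit variance, and the reward $(1-\gamma^2)X$ has return $X+N$.

By (7), the spectral density of $p$ on $|z|=1$ is

$$\varphi(z)=\frac{\bar\rho^2}{1-\Gamma^2}\,\frac{|1-\Gamma z^K|^2}{|z^K-\rho|^2}\,\frac{1-\gamma^2}{|1-\gamma z|^2}\ \ge\ \frac1{36}\,\frac{1-\gamma^2}{|1-\gamma z|^2},$$

where we used $\Gamma\le1/2$, $\rho\le4/5$ and $\bar\rho\ge3/5$. Put

$$h(z)=z^{-K-1}(1-\gamma/z)^{-2}=\sum_{l>K}h_lz^{-l},\qquad M=\sum_l\gamma^lh_l=\frac{\gamma\Gamma}{(1-\gamma^2)^2},$$

with $h_l=0$ for $l\le K$. Let ζ be obtained by applying the filter $h/\varphi$ to $\tilde p$, where $z$ stands for the one-step forward shift. Then $\langle\tilde p_j,\zeta_i\rangle=h_{i-j}$. Integrating against the uniform probability measure on the circle gives

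$$\|\zeta\|^2=\int\frac{|h|^2}{\varphi}\le\frac{36}{(1-\gamma^2)^2}.$$

Define the reward

$$r=(1-\gamma^2)(X-\tilde X)-(\mathcal E/M)\,\zeta .$$

All future values of $\tilde X$ and ζ are determined by the state, so the return noise is still $N$. By symmetry between the two copies, the first term of $r$ is uncorrelated with $u$ at all lags. Hence, for $j\ge-K-1$,

$$\langle u_j,Y_0\rangle=-\frac{\mathcal E^2}{2M}\sum_{i\ge0}\gamma^ih_{i-j}=-\gamma^j\,\frac{\mathcal E^2}2 .$$

This is (9). Lemma 1 therefore forces an error of at least $\mathcal E/\sqrt2\ge\gamma^{k+1}/(2\sqrt2)$. Moreover,

$$\|r\|\le(1-\gamma^2)\Big(2+\frac6{\sqrt{1-\Gamma^2}}\Big)\le18(1-\gamma).$$

Dividing the reward by $18(1-\gamma)$ completes the proof, since $36\sqrt2<51$. ∎

## 6 Arbitrary Losses on Finite Chains

We now let the loss see the identities of the states and the whole candidate function. On the state space $[L]=\{1,\dots,L\}$, a *loss* is any function $\ell:\mathbb R^L\times([L]\times\mathbb R)^{k+1}\to\mathbb R$. No convexity or continuity is assumed. Its *risk* is

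$$J_\ell(f)=\mathbb E\,\ell(f;x_0,r_0,\dots,x_k,r_k).$$

**Theorem 4:** Let $c_k=2\gamma^k/\sqrt{1-\gamma^{2k}}$.

(a) In any problem with return deviation σ, if $\|\hat T^kf-f\|\le\|\hat T^kv-v\|$, then $\|f-v\|\le c_k\sigma$.

(b) For every $\eta\in(0,1)$ there is an $L=L(\gamma,k,\eta)$ with the following property. For every loss ℓ, there are an irreducible chain on $[L]$, rewards in $[-1,1]$ with return deviation $\sigma>0$, and a function $f$ such that

$$J_\ell(f)\le J_\ell(v)\qquad\text{and}\qquad\|f-v\|\ge(1-\eta)\,c_k\,\sigma .$$

Rounding the Gaussian example preserves the equality of window laws, but it breaks the Bellman equation. We first show how to restore that equation exactly.

**Definition 3:** For a point $z=(v,f,r)\in\mathbb R^3$, put $e(z)=f-v$ and $\bar z=(f,v,r)$. A *flow* is a finitely supported nonnegative measure Λ on pairs $(z,z')$ with two properties:

- its two marginals are equal;
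- its images under $(v,r,v',r')$ and $(f,r,f',r')$ are equal.

With $\delta=r+\Gamma v'-v$, the *cost* of Λ is $\int\delta^2d\Lambda$. Its *defect* at $z$ is $\Delta(z)=\sum_{z'}\Lambda(z,z')\,\delta(z,z')$.

Nonnegative combinations of flows are flows, and cost and defect are linear in Λ.

**Lemma 2:** Let Λ be a flow with connected support, and let $\epsilon>0$. One can add a flow to Λ so that the sum has connected support and zero defect, at an extra cost of at most

$$\epsilon+C\sum_{z:\,e(z)\ne0}\frac{|\Delta(z)|\,|z|^2}{|e(z)|},$$

where $C$ depends only on Γ.

**Proof:** Fix $z=(v,f,r)$ and write $e=e(z)$. Given a real number λ, choose $w$ with $r+\Gamma w-v=\lambda$, and let $y=(w,\,w,\,w-\Gamma(v+f)/2)$. Let $F(z,\lambda)$ put unit mass on each edge of the cycles $z\to y\to z$ and $\bar z\to y\to\bar z$.

This measure is invariant under exchanging the first two coordinates, so it is a flow. It contributes defect λ at $z$, $\lambda-e$ at $\bar z$, and zero at $y$. Its cost is $\lambda^2+(\lambda-e)^2+\Gamma^2e^2/2$.

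(1) *Points with $e=0$.* Here $F(z,\lambda)$ has defect $2\lambda$ and cost $2\lambda^2$. Taking a large multiple with $|\lambda|$ small cancels any defect at $z$ at arbitrarily small cost.

(2) *Points with $e\ne0$, first sign.* The flow $F(\bar z,-e)$ has defect $-e$ at $\bar z$ and none elsewhere.

(3) *Points with $e\ne0$, opposite sign.* Let $n=\lceil3/\Gamma\rceil$, and define

$$z_j=(v+(j-1)e,\ v+je,\ r),\qquad o=(v,v,r),\qquad o'=(v+ne,\ v+ne,\ r).$$

For $1\le j\le n$, put unit mass on each edge of the cycle $o'\to z_j\to o\to\bar z_j\to o'$.

Measure values from $v$ in units of $e$. Along these edges, the pairs of first coordinates are

$$(n,j-1),\quad(j-1,0),\quad(0,j),\quad(j,n),$$

and the pairs of second coordinates are

$$(n,j),\quad(j,0),\quad(0,j-1),\quad(j-1,n).$$

As $j$ varies, each list covers every lattice point on the boundary of $[0,n]^2$ exactly once. The reward is constant, so this is a flow.

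With $\tau=r-(1-\Gamma)v$, its defect is $\tau-(j-1)e$ at $z_j$ and $\tau+(\Gamma n-j)e$ at $\bar z_j$. Add $F(z_j,(j-1)e-\tau)$ for each $j$. These defects become $0$ and $(\Gamma n-2)e$, where $\Gamma n-2\ge1$. For $j\ge2$, cancel the latter by adding $(\Gamma n-2)F(\bar z_j,-e)$. Cancel the defects at $o$ and $o'$ by step (1). Only the defect $(\Gamma n-2)e$ at $\bar z_1=\bar z$ remains.

Steps (2) and (3) thus produce, at any chosen point with $e\ne0$, an isolated defect of either sign and of size at least $|e|$. Each costs at most $C|z|^2$. Suitable multiples cancel Δ. Every added piece is connected and contains the point it repairs, so the support stays connected. ∎

**Proof of Theorem 4:** (a) Let $e=f-v\ne0$ and $\rho=\langle e,Se\rangle/\|e\|^2$. The hypothesis says that $\|\nu-(I-\Gamma S)e\|\le\|\nu\|$. Since $\nu\perp e$, expanding gives

$$(1+\Gamma^2-2\Gamma\rho)\|e\|^2\le-2\Gamma\langle Se-\rho e,\nu\rangle\le2\Gamma\sqrt{1-\rho^2}\,\|e\|\,\|\nu\| .$$

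The factor $1+\Gamma^2-2\Gamma\rho$ is positive. By Cauchy–Schwarz, it is at least $(1-\Gamma^2)\sqrt{1-\rho^2}$. So $\|e\|\le2\Gamma\|\nu\|/(1-\Gamma^2)$, which equals $c_k\sigma$ by (1).

(b) The proof has three steps.

(1) *A finite chain with one-step windows.* Take the example of Theorem 2 with discount Γ, window length 1, $a=0$, $\sigma=1$ and $\sqrt\kappa>1-\eta$. Then $v=m-u$ and $f=m+u$ have equal window laws, and $\|f-v\|=\sqrt\kappa\,c_k$.

Clip $v_t$, $f_t$ and $r_t$ to $[-1/h,1/h]$, and round them to the nearest multiple of $h$. Call the result $z_t^h$. The law of $(z_0^h,z_1^h)$ is a flow, and its support is connected by ergodicity.

Let $\delta=r_0+\Gamma v_1-v_0$, let $\delta^h$ be the same expression in the rounded variables, and let $e^h=e(z_0^h)$. Since $\mathbb E[\delta\mid z_0^h]=0$, the sum in Lemma 2 is at most

$$\mathbb E\Big[\frac{|\delta^h-\delta|}h\cdot|z_0^h|^2\cdot\frac{h\,\mathbf 1\{e^h\ne0\}}{|e^h|}\Big].$$

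As $h\to0$, the first two factors stay bounded in $L^4$, because the variables have Gaussian tails. The third factor is at most 1. It tends to zero almost surely, because $f_0\ne v_0$ almost surely. By Hölder's inequality and dominated convergence, the cost of repair tends to zero.

Normalize the repaired flow to be a probability measure. It defines an irreducible finite chain whose states are the points $z$, with the third coordinate as reward. Zero defect says that the first coordinate $v$ is exactly its value function. The second coordinate $f$ has the same window law. By (1),

$$\frac{\|f-v\|^2}{\sigma^2}=(1-\Gamma^2)\,\frac{\int e^2\,d\Lambda}{\int\delta^2\,d\Lambda}.$$

This ratio does not depend on the normalization. Before normalization, repair can only increase the numerator, and it changes the denominator by $o(1)$. For small $h$, the ratio therefore exceeds $(1-\eta)^2c_k^2$. Rescale so that $|r|\le1$.

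(2) *Windows of length k.* Use states $(z,i)$ with $0\le i<k$. For $i>0$, pay nothing and move to $(z,i-1)$. For $i=0$, pay $r(z)$ and move to $(z',k-1)$, where $z'$ is a successor drawn from the previous chain.

With discount γ, the value function is $\gamma^iv(z)$. Take $\gamma^if(z)$ as the false one. Then $\|f-v\|$ and σ are multiplied by the same factor. Any $k+1$ consecutive states involve only two consecutive values of $z$, so $\mathcal L_k(f)=\mathcal L_k(v)$.

(3) *Hiding the labels.* Consider the equations

$$\sum_{x:\,v(x)=y}n_x=\sum_{x:\,f(x)=y}n_x\qquad(y\in\mathbb R).$$

They have integer coefficients, and the stationary distribution is a strictly positive solution. So they have a solution in positive integers. Split each state $x$ into $n_x$ copies, entered uniformly at random. Now $v$ and $f$ take each value on equally many states.

Add a cyclic clock whose period is a prime exceeding both $k$ and the number of states. The chain stays irreducible, the clock is independent of the rest of the path, and each window meets each clock layer at most once. Let $L$ be the resulting number of states. Nothing so far depends on ℓ.

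Relabel each layer by an independent uniform permutation, and condition on the original window. In each layer, the relabeled $v$ is a uniform arrangement of its multiset of values. If the window visits that layer at a state $x$, the visited label is uniform among the positions carrying the value $v(x)$.

The joint law of the relabeled function and the relabeled window is thus determined by this multiset and by $\mathcal L_k(v)$. Both are the same for $f$. Hence $J_\ell(f)-J_\ell(v)$ averages to zero over the finitely many relabelings, and it is nonpositive for at least one of them. ∎

**Remark:** In particular, no per-sample loss on windows of fixed length has the value function as its unique minimizer on all finite chains. A test that uses both candidates separates them at once: $\langle f-v,\hat Ty-y\rangle$ is zero for $y=v$ and negative for $y=f$. Part (b) concerns the ranking of two candidates. It does not say that every minimizer over $\mathbb R^L$ is far from $v$.

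## 7 Numerical Comparison

When $a=0$, formula (6) reduces to $\beta\Gamma\sigma/\sqrt{1-\beta^2\Gamma^2}$. A k-step scoring method can therefore match the worst-case bias of the one-step hybrid if and only if $\gamma^k\le\beta\gamma$. This requires a window of about $\log(1/\beta)/(1-\gamma)$ steps. Table 1 evaluates the formulas at $\gamma=0.99$; no simulation is involved.

| β | Worst bias / σ when $a=0$ | Worst error / $a$ as $\sigma\to0$ | Window a scoring method needs to match the bias |
|---|---|---|---|
| 0 (FP) | 0 | 7.1 | no finite window |
| 0.1 | 0.10 | 7.8 | 231 |
| 0.5 | 0.57 | 12.2 | 70 |
| 0.9 | 1.96 | 29.4 | 12 |
| 1 (BR) | 7.02 | 99.5 | 1 |

Table 1: One-step hybrid methods. The last row is also the minimax error of all one-step scoring methods.

## 8 Summary

We determined the worst-case error of the pathwise hybrid methods and compared it with the best that loss minimization can achieve. The squared pathwise residual is biased, yet it is exactly minimax among scoring methods for linear approximation. It is also exactly minimax among arbitrary per-sample losses for ranking a candidate against the true value function. FP and the intermediate hybrids do better because they test the residual of one function against another function.

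Three questions remain open. The exact constant in Theorem 3 is unknown. Theorem 2 does not cover losses that inspect the feature vectors themselves, and we do not know how accurate the minimizers of convex losses of that kind can be. Finally, for reversible chains the FP solution minimizes $\mathbb E[f_0^2-\gamma f_0f_1-2f_0r_0]$ (compare [13]), so the gap disappears. It would be useful to know how the minimax error grows with the departure from reversibility.
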